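\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assu}{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\SD}{\mathrm{SD}_F}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Jgood}{\mathcal{J}_{good}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Short Proof of the Subspace-Median Guarantee\\ for Byzantine-Resilient Federated PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh and Vaswani showed that their Subspace Median algorithm recovers a principal subspace even when a constant fraction of the nodes is Byzantine. This work gives a short elementary proof of their theorem, both for exact SVD and for the power method. At the center, a single inequality handles the approximate geometric median together with the choice of the nearest node. At a node, both sources of error are bounded one eigenvector at a time. The proof needs no $\sin\Theta$ theorem, no analysis of the noisy power method, and no bound on the singular values of a random matrix. The algorithm and the success probability are unchanged, and the accuracy demanded of the nodes is slightly relaxed.
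\end{abstract}

\section{Introduction}
In federated principal components analysis (PCA), each of $L$ nodes holds an estimate $\Phi_\ell$ of an unknown symmetric $n\times n$ matrix $\Phi^*$. A center has to learn the leading $r$-dimensional singular subspace of $\Phi^*$ from short messages sent by the nodes. Some of the nodes may be Byzantine: they see all the data, coordinate with each other, and send whatever they like.

The Subspace Median algorithm of Singh and Vaswani \cite{SV} solves this problem in one round. Every node reports its own leading subspace. The center computes an approximate geometric median (GM) of the corresponding projection matrices and returns the report nearest to it. The guarantee for this algorithm, \cite[Theorem 3.3]{SV}, is the main theorem of that paper. It yields both the PCA result and the initialization for low rank column-wise sensing given there. This work simplifies its proof.

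\subsection{Existing Work}

\subsubsection{The Subspace-Median guarantee}
The only proof that we know of is the original one. It first bounds the error of the approximate GM, then makes this bound probabilistic, and then transfers it to the selected node \cite[Lemmas 6.1, 6.2, 3.1]{SV}. For the good nodes it invokes the Davis--Kahan theorem \cite{DK} and the noisy power method theorem of Hardt and Price \cite{HP}. The latter rests in turn on a smallest singular value estimate of Rudelson and Vershynin \cite{RV}.

\subsubsection{Robustness of medians}
Comparing the GM objective at two points by the triangle inequality is a classical device \cite{LR}. Minsker \cite{Minsker} combined the robustness of the GM with a Chernoff bound, and \cite{Cohen,CSX} treat approximate medians. These results concern the median itself, which in our setting need not be a projection matrix. The selection rule of Nemirovski and Yudin \cite{NY} does return one of its inputs, and has a very short analysis. Charisopoulos and Damle apply it to subspaces \cite[Proposition 1]{CD}. It is a different rule, so that analysis does not cover Subspace Median.

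\subsubsection{The power method with a random start}
For a single starting vector, it is enough to show that one coordinate is not too small \cite{Dixon}. For a block of vectors, the usual analyses bound the inverse or pseudoinverse of a Gaussian matrix; see, e.g., \cite{Saibaba}. This is also true of Liberty's short proof of a gap-free bound \cite{Liberty}, which, like ours, treats the leading coordinates separately. Wang and Townsend \cite{WT} recently found the exact law of the largest principal angle for a Gaussian sketch, using hypergeometric functions of matrix argument.

\subsection{Our Contributions}
We derive both parts of \cite[Theorem 3.3]{SV} from two short lemmas and Markov's inequality. Beyond basic linear algebra and probability, the only result quoted is the specification of the GM routine that the algorithm calls. The constants are explicit, the matrices may be indefinite, and the threshold $0.4$ may be any $\alpha<1/2$, as \cite{SV} anticipates. We also state two conditions that the original proof uses tacitly, and show that neither can be dropped (Remark \ref{tacit}).

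\subsection{Novelty of the proof techniques}
There are two simplifications. First, we take as the unknown the distance from the median to the \emph{nearest accurate report}. This one number controls every term of the GM objective. It also bounds the distance from the median to the selected report. The separate arguments for the median and for the selection thus become one inequality. We have not seen the argument arranged in this way.

Second, we show that each leading eigenvector of $\Phi_\ell$ is close to the true subspace and also to the computed one. The first statement follows from the eigenvalue equation; this is the classical one-vector case of the argument of \cite{DK}. For the second, we choose a combination of the starting vectors that has no component along the other leading eigenvectors, as in the deterministic theory of subspace iteration \cite[Chapter 5]{Saad}. If its coefficient vector has unit length, the remaining components are independent standard Gaussians. This conditioning step is familiar from \cite{SST}. Together, the two known ideas reduce the block method to the single-vector one, so no random matrix has to be inverted.

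\subsection{Organization}
Sec.~\ref{setup} fixes the model and the notation. Sec.~\ref{results} states the two lemmas and the theorem, and compares the theorem with that of \cite{SV}. Sec.~\ref{proofs} contains the whole proof. Sec.~\ref{concl} closes with an extension.

\section{Problem Set-up, Notation, and Preliminaries}\label{setup}

\subsection{Problem setup}
Let $1\le r<n$. The symmetric matrix $\Phi^*$ has singular values $\sigma_1^*\ge\dots\ge\sigma_n^*$, with
\[
\sigma_r^*-\sigma_{r+1}^*\ge\Delta>0 .
\]
The columns of $U^*$ are its top $r$ singular vectors. Their span is that of the eigenvectors whose eigenvalues have the $r$ largest absolute values.

\begin{assu}\label{model}
There is a fixed set $\Jgood$ of at least $(1-\tau)L$ good nodes. They follow the algorithm, and their symmetric matrices $\Phi_\ell$ are independent. Each other node sends an arbitrary $n\times r$ matrix, which may depend on the data and the states of all the nodes.
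\end{assu}

All random choices made by the algorithm are fresh: they are independent of each other and of the input to the step that makes them.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A basis matrix is an $n\times r$ matrix $U$ with orthonormal columns. We set $P_U=UU^\top$ and $P^*=P_{U^*}$. By $QR(M)$ we mean the basis matrix $U$ in a QR factorization $M=UR$, which exists whatever the rank of $M$.

The subspace distance is $\SD(U,V)=\|(I-P_U)V\|_F$. On $n\times n$ matrices we use the metric $d(X,Y)=\|X-Y\|_F/\sqrt2$. If $U$ and $V=[v_1,\dots,v_r]$ are basis matrices, expanding the squares gives
\begin{equation}\label{sd}
d(P_U,P_V)^2=r-\|U^\top V\|_F^2=\sum_{i=1}^r\|(I-P_U)v_i\|^2=\SD(U,V)^2 .
\end{equation}
Hence $\SD$ is symmetric, obeys the triangle inequality, and is at most $\sqrt r$. Finally, for $a,p\in(0,1)$,
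\[
\psi(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.
\]

\subsection{Geometric median}
A $(1+\gamma)$-approximate GM of $z_1,\dots,z_L\in\mathbb R^N$ is a point $z$ such that
\[
\sum_\ell\|z-z_\ell\|\le(1+\gamma)\sum_\ell\|y-z_\ell\|\qquad\text{for every }y\in\mathbb R^N .
\]
The algorithm of \cite{SV} computes one with the following routine.

\begin{claim}[{\cite[Theorem 1]{Cohen}}]\label{gm}
For $0<\gamma<1$, a randomized algorithm with $T_{GM}=O(\log(L/\gamma))$ iterations and running time $O(LN\log^3(L/\gamma))$ returns, on any input, a $(1+\gamma)$-approximate GM with probability at least $1-c_{GM}$. Here $c_{GM}<1$ is a numerical constant.
\end{claim}

\section{Resilient Federated Subspace Estimation}\label{results}

\subsection{The Subspace Median algorithm}
The algorithm of \cite{SV} has three steps.
\begin{enumerate}
\item Node $\ell$ sends the top $r$ singular vectors of $\Phi_\ell$. It finds them by an exact SVD, or approximates them by the power method. The power method starts from an $n\times r$ matrix $G$ of independent standard Gaussians and applies $U\leftarrow QR(\Phi_\ell U)$ a total of $T_{pow}$ times.
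\item The center applies $QR$ to each message to obtain $U_\ell$, and forms $P_\ell=P_{U_\ell}$.
\item The center runs the routine of Claim \ref{gm} on $P_1,\dots,P_L$ with accuracy $\gamma$, obtaining a matrix $Z$. It outputs $U_{out}=U_k$, where $k$ minimizes $d(Z,P_k)$.
\end{enumerate}

\subsection{The guarantee}
The first lemma describes the center. It is deterministic, and holds for points in any metric space.

\begin{lemma}[Center]\label{center}
Let $0<\alpha<1/2$ and $\delta>0$. Suppose that $d(P_\ell,P^*)\le\delta$ for at least $(1-\alpha)L$ indices $\ell$, and that
\begin{equation}\label{near}
\sum_{\ell=1}^L d(Z,P_\ell)\le\sum_{\ell=1}^L d(P^*,P_\ell)+L\delta .
\end{equation}
If $k$ minimizes $d(Z,P_k)$, then $d(P_k,P^*)\le5\delta/(1-2\alpha)$.
\end{lemma}
\begin{proof} See Sec.~\ref{pf_center}. \end{proof}

The second lemma describes one good node.

\begin{lemma}[Node]\label{node}
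Let $0<\delta<1$, and let $\Phi$ be a fixed symmetric matrix with $\|\Phi-\Phi^*\|\le\delta\Delta/(3\sqrt r)$. Let $U$ be the result of step 1 applied to $\Phi$. With exact SVD, $\SD(U,U^*)\le\delta$. With the power method and $T_{pow}\ge39\frac{\sigma_r^*}{\Delta}\log\frac n\delta$, the same bound holds with probability at least $1-n^{-10}$.
\end{lemma}
\begin{proof} See Sec.~\ref{pf_node}. \end{proof}

Counting the accurate nodes then gives the theorem.

\begin{theorem}[Subspace-Median guarantee]\label{main}
Let $0<\eps<1$, $0<\alpha<1/2$ and $p>0$, and put $\delta=(1-2\alpha)\eps/5$. Suppose that Assumption \ref{model} holds and that
\[
\Pr\Big\{\|\Phi_\ell-\Phi^*\|\le\frac{\delta\Delta}{3\sqrt r}\Big\}\ge1-p\qquad\text{for all }\ell\in\Jgood .
\]
Run Subspace Median with $\gamma\le\delta/\sqrt r$, and define $p'$ as follows.
\begin{enumerate}
\item If the nodes use exact SVD, let $p'=p$.
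\item If they use the power method with $T_{pow}\ge39\frac{\sigma_r^*}{\Delta}\log\frac n\delta$, let $p'=p+n^{-10}$.
\end{enumerate}
If $p'\le\alpha-\tau$, then, with probability at least $1-c_{GM}-\exp(-L\psi(\alpha-\tau,p'))$,
\[
\SD(U_{out},U^*)\le\eps .
\]
\end{theorem}
\begin{proof} See Sec.~\ref{pf_main}. \end{proof}

\subsection{Discussion and Comparisons}

\subsubsection{Recovering the original statement}
Take $\alpha=0.4$, so that $\delta=\eps/25$. The conclusion and the two success probabilities are then those of \cite[Theorem 3.3]{SV}. We allow $\|\Phi_\ell-\Phi^*\|$ to be as large as $\eps\Delta/(75\sqrt r)$, while \cite{SV} allows $\eps\Delta/(92\sqrt r)$.

Since $n\ge2$, we have $\log(n/\delta)\le6\log(n/\eps)$. Likewise, $\log(L\sqrt r/\delta)\le6\log(Lr/\eps)$ when $L\ge2$; when $L=1$, the output does not depend on $Z$. So the iteration counts of \cite{SV},
\[
T_{pow}=C\frac{\sigma_r^*}{\Delta}\log\frac n\eps
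\qquad\text{and}\qquad
T_{GM}=C\log\frac{Lr}{\eps},
\]
meet our requirements for a numerical constant $C$.

\subsubsection{Costs}
Each node sends $nr$ numbers. Suppose that $\Phi_\ell=D_\ell D_\ell^\top/q_\ell$ for a data matrix $D_\ell$ with $q_\ell\ge r$ columns. A power iteration then consists of two matrix products and a QR factorization, so a node spends $O(nq_\ell rT_{pow})$ time. Step 3 takes $O(n^2L\log^3(Lr/\eps))$ time, by Claim \ref{gm} with $N=n^2$. These are the costs listed in \cite{SV}. The figure for the center leaves out step 2, which takes $O(n^2Lr)$ time with ordinary matrix multiplication. Sec.~\ref{ext} shows how to avoid forming the projection matrices.

\begin{remark}[Two tacit conditions]\label{tacit}
Independence of the good nodes and the inequality $p'\le0.4-\tau$ are not displayed in \cite[Theorem 3.3]{SV}. Both are used in the Chernoff step of \cite[Lemma 6.2]{SV}, and their counterparts are explicit in \cite[Theorem 3.1]{Minsker}.

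Neither can be dropped. Take $r=1$, $\tau=0$ and $\Phi^*=\mathrm{diag}(1,0)$. Let $\Phi_\ell=\mathrm{diag}(0,1)$ with probability $p$, and let $\Phi_\ell=\Phi^*$ otherwise. The error equals $1$ whenever all nodes hold $\mathrm{diag}(0,1)$. For independent nodes this has probability $p^L$, which tends to $1$ as $p\to1$. For identical nodes and $p=0.3$, it has probability $0.3$, even as $L\to\infty$. In both limits the asserted failure bound tends to $c_{GM}$, which can be taken to be $0.1$.
\end{remark}

\section{Proofs for Sec.~\ref{results}}\label{proofs}

\subsection{Proof of Lemma \ref{center}}\label{pf_center}
Let
\[
A=\{\ell: d(P_\ell,P^*)\le\delta\},\qquad m=\min_{\ell\in A}d(Z,P_\ell).
\]
Then $d(Z,P_k)\le m$ and $d(Z,P^*)\le m+\delta$. The difference $d(Z,P_\ell)-d(P^*,P_\ell)$ is at least $m-\delta$ for $\ell\in A$. For every other $\ell$, it is at least $-d(Z,P^*)\ge-(m+\delta)$. By \eqref{near},
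\[
L\delta\ \ge\ |A|(m-\delta)-(L-|A|)(m+\delta)\ =\ (2|A|-L)m-L\delta .
\]
Since $2|A|-L\ge(1-2\alpha)L$, we get $m\le2\delta/(1-2\alpha)$. Therefore $d(P_k,P^*)\le2m+\delta\le5\delta/(1-2\alpha)$. \qed

\subsection{Proof of Lemma \ref{node}}\label{pf_node}
Put $b=\delta\Delta/(3\sqrt r)\le\Delta/3$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Phi$, with eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $V=[v_1,\dots,v_r]$. We need two cases of Weyl's inequality:
\begin{equation}\label{weyl}
|\lambda_r|\ge\sigma_r^*-b,\qquad|\lambda_{r+1}|\le\sigma_{r+1}^*+b .
\end{equation}
For the first, count dimensions to find a unit vector $x$ in $\Span(U^*)\cap\Span(v_r,\dots,v_n)$. It satisfies $\sigma_r^*-b\le\|\Phi x\|\le|\lambda_r|$. For the second, a unit vector $x$ in $\Span(U^*)^\perp\cap\Span(v_1,\dots,v_{r+1})$ satisfies $|\lambda_{r+1}|\le\|\Phi x\|\le\sigma_{r+1}^*+b$.

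\subsubsection{Exact SVD}
By \eqref{weyl}, $|\lambda_r|>|\lambda_{r+1}|$, so the node returns a basis of $\Span(V)$. The projection $Q=I-P^*$ commutes with $\Phi^*$, and $\Phi^*$ has norm $\sigma_{r+1}^*$ on its range. Thus, for $i\le r$,
\[
(\sigma_r^*-b)\|Qv_i\|\ \le\ \|Q\Phi v_i\|\ \le\ \sigma_{r+1}^*\|Qv_i\|+b .
\]
So $\|Qv_i\|\le b/(\Delta-b)\le\delta/(2\sqrt r)$, and \eqref{sd} gives
\begin{equation}\label{exact}
\SD(V,U^*)\le\delta/2 .
\end{equation}

\subsubsection{Power method}
Write $t=T_{pow}$ and $\rho=|\lambda_{r+1}/\lambda_r|$. By \eqref{weyl},
\[
\rho\le1-\frac{\Delta-2b}{\sigma_r^*-b}\le1-\frac{\Delta}{3\sigma_r^*},
\qquad\text{and so}\qquad
\rho^t\le(\delta/n)^{13}.
\]
The vectors $a_j=G^\top v_j$, $1\le j\le n$, are independent standard Gaussians in $\mathbb R^r$. Fix $i\le r$. Choose a unit vector $w\in\mathbb R^r$ orthogonal to the $r-1$ vectors $a_j$ with $j\le r$ and $j\ne i$, as a measurable function of those vectors alone. Put $g_j=a_j^\top w=v_j^\top Gw$. Conditioning on those $r-1$ vectors shows that $g_i,g_{r+1},\dots,g_n$ are independent standard Gaussians. The other $g_j$ vanish.

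Let $h=(g_{r+1},\dots,g_n)$. The density of $g_i$ is less than $1/2$, so
\[
\Pr\{|g_i|\le n^{-12}\|h\|\}\ \le\ n^{-12}\,\mathbb E\|h\|\ \le\ n^{-11}.
\]
Suppose that this event does not occur. The QR steps give $\Phi^tG=UR$ for some matrix $R$. Hence $\Span(U)$ contains
\[
\frac{\Phi^tGw}{\lambda_i^tg_i}=v_i+\sum_{j>r}\Big(\frac{\lambda_j}{\lambda_i}\Big)^t\frac{g_j}{g_i}\,v_j .
\]
Using $n\ge r+1\ge2\sqrt r$, we conclude that
\[
\|(I-P_U)v_i\|\ \le\ \rho^t\,\frac{\|h\|}{|g_i|}\ \le\ \frac{\delta}{n}\ \le\ \frac{\delta}{2\sqrt r}.
\]
By a union bound, this holds for all $i\le r$ with probability at least $1-n^{-10}$. Then $\SD(U,V)\le\delta/2$ by \eqref{sd}, and $\SD(U,U^*)\le\delta$ by \eqref{exact}. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf_main}
Let $S$ be the number of good nodes with $d(P_\ell,P^*)>\delta$. By Lemma \ref{node}, applied conditionally on $\Phi_\ell$, each good node is counted with probability at most $p'$. These events are independent. Put $a=\alpha-\tau$ and $s=\frac{a(1-p')}{p'(1-a)}\ge1$. Markov's inequality for $s^S$ gives the usual Chernoff bound
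\[
\Pr\{S>aL\}\le s^{-aL}(1-p'+p's)^L=\exp(-L\psi(a,p')).
\]
Whatever the messages are, $Z$ is a $(1+\gamma)$-approximate GM except with probability $c_{GM}$.

Suppose that $S\le aL$ and that $Z$ is such a median. Then at least $(1-\tau-a)L=(1-\alpha)L$ nodes have $d(P_\ell,P^*)\le\delta$. Moreover, \eqref{near} holds because $\gamma\sum_\ell d(P^*,P_\ell)\le\gamma L\sqrt r\le L\delta$. Lemma \ref{center} and \eqref{sd} give
\[
\SD(U_{out},U^*)\le\frac{5\delta}{1-2\alpha}=\eps ,
\]
as required. \qed

\section{Conclusions, Extensions and Open Questions}\label{concl}
The Subspace-Median guarantee follows from the triangle inequality at the center, two estimates on single vectors at each node, and a count of the nodes that fail.

\subsection{Extensions}\label{ext}
Singh and Vaswani ask whether the center can avoid taking a GM of vectors of length $n^2$. Step 3 depends only on distances, so the standard Gram matrix device from kernel methods applies. Compute
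\[
K_{j\ell}=\operatorname{tr}(P_jP_\ell)=\|U_j^\top U_\ell\|_F^2,
\]
and factor $K=Y^\top Y$ with $Y=[y_1,\dots,y_L]$ of full row rank $N\le L$. The map $P_\ell\mapsto y_\ell$ extends to a linear isometry from the span of the $P_\ell$ onto $\mathbb R^N$. Projecting onto that span does not increase the distance to any $P_\ell$. So an approximate GM of the $y_\ell$ corresponds to an approximate GM of the $P_\ell$, with the same nearest index. Theorem \ref{main} therefore remains true when step 3 is run on the $y_\ell$. The whole cost at the center, including step 2, is then $O(L^2nr^2+L^3+L^2\log^3(L/\gamma))$ arithmetic operations.

\subsection{Open Questions}
The factor $\sqrt r$ in the hypothesis comes from summing over the $r$ eigenvectors in \eqref{sd}. Our proof does not decide whether Subspace Median needs this factor when only $\|(I-P^*)U_{out}\|\le\eps$ is required.

\end{document}
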